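# Exact Variances for CUPED: A Short Proof for Multi-Arm Experiments and Two-Stage Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

CUPED reduces the noise in an A/B test by subtracting an estimated multiple of a pre-experiment covariate. Zhang, Wan, Qin, Ma and Guo (2026) determined its limiting variance in multi-arm experiments and under two-stage sampling, and found that the usual variance estimator can be too small in both designs. We derive their results from two short lemmas and one quadratic identity, without a central limit theorem. The main step writes the error caused by estimating the slope as a product of two factors, neither of which is affected by a small denominator. This gives convergence of the exact randomization variances under bounded fourth moments. It uses the fact that the slope and the adjustment are centered at the same covariate mean. An example shows that exact variances can diverge when the centers differ. The formulas then remain valid for the limiting distributions.

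## 1 Introduction

An online experiment detects a small effect only if its estimator has a small variance. CUPED [2] lowers that variance by adjusting each group mean for chance imbalance in a covariate recorded before the experiment. The analyst must choose how to estimate the slope and which covariate mean to adjust toward, and both choices affect the standard error.

For a fixed slope the theory is classical. An adjusted estimator is a difference in means of adjusted outcomes, so Neyman's variance formula applies [8], including when the participants are sampled from a larger population [1]. Freedman [3] and Lin [7] obtained limiting distributions with estimated slopes, and Li and Ding [5] supplied general finite-population central limit theorems. Yang, Qu and Li [10] treated two-stage designs, which they identify with a random partition into three groups. Zhang, Wan and Qin [11] compared the CUPED variants used in industry.

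Zhang et al. [12] carried this comparison to two further settings. Their central result, Theorem 6.1, gives the loss in a multi-arm experiment from adjusting toward the covariate mean of only the two groups being compared. Theorem 6.2 shows that the usual variance estimator misses this loss, and Theorems 7.1 and 7.2 are the two-stage counterparts. Although they point out the correspondence between the designs, their proofs handle them separately. The proofs use two sets of covariance calculations, a cross-covariance cancellation, and an expansion for each estimator.

These theorems concern exact variances, which the usual route through a central limit theorem and Slutsky's lemma does not control. A rare assignment can make the estimated slope enormous. Lemma A.4 of [12] attributes the necessary moment bound to the central limit theorem, so that step also needs an argument.

This paper makes three contributions:

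- We remove the estimated slope in mean square by a short Cauchy–Schwarz argument (Lemma A.2), which covers all the estimators at once. It needs no truncation of the data, tail bound or inverse moment. We have not seen this argument elsewhere.
- We read Theorems 6.1, 6.2, 7.1 and 7.2 of [12] off one quadratic function, and obtain its Theorem 4.1 from the same lemmas. We keep those five theorem numbers. The fixed-slope algebra is not new: the residual decomposition appears in [5, 7], and the reduction of two slopes to one is equation (1) of [6], also used in [12].
- We determine which centering conventions give exact variance limits for the multi-arm estimators, with a counterexample for each of the others.

Apart from textbook facts, the only outside result used is Hoeffding's comparison of sampling with and without replacement [4]. It bounds the fourth moment of a sample mean.

## 2 Preliminaries

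### 2.1 Design-Based Framework

A population of $N$ units is divided uniformly at random into groups $0,1,2$ of fixed sizes $n_0,n_1,n_2$. Put $n=n_0+n_1$. Groups 0 and 1 receive control and treatment. Group 2, which may be empty, is the third arm of a multi-arm experiment or the set of unsampled units in a two-stage design.

Unit $i$ has a fixed covariate $X_i$ and fixed potential outcomes $Y_i(k)$, with $Y_i=Y_i(k)$ in group $k$. Write $\langle f\rangle$ and $\langle f\rangle_k$ for the averages of $f$ over the population and over group $k$. Set

$$
\mu_k=\langle Y(k)\rangle,\qquad \delta=\mu_1-\mu_0,\qquad \bar Y_k=\langle Y\rangle_k,
$$

$$
\bar X_k=\langle X\rangle_k,\qquad \bar X=\langle X\rangle,\qquad \bar X_{01}=(n_0\bar X_0+n_1\bar X_1)/n .
$$

Let $S_N(f,g)$ be the population covariance with divisor $N-1$, and let $S^2(f)=\lim S_N(f,f)$. Limits are taken along a sequence of populations with $n\to\infty$.

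**Condition 1.** The moments $\langle X^4\rangle$ and $\langle Y(k)^4\rangle$ are bounded.

**Condition 2.** The means $\mu_k$ and the covariance matrix of $(X,Y(0),Y(1))$ converge, and $S_x^2:=S^2(X)>0$.

**Condition 3.** We have $n_k/n\to p_k\in(0,1)$ for $k=0,1$, and $n/N\to p\in[0,1]$.

These are the standing assumptions of [12], where $S_x^2>0$ is implicit in the division by $S_x^2$. The outcome $Y(2)$ matters only for the global center defined below. For $k=0,1$, let

$$
\theta_k=\lim \frac{S_N(Y(k),X)}{S_N(X,X)},\qquad S_k^2=S^2(Y(k)),\qquad S_{k,x}^2=S^2(Y(k)-\theta_kX),
$$

$$
S_\delta^2=S^2(Y(1)-Y(0)),\qquad S_{\delta,x}^2=S^2\big(Y(1)-Y(0)-(\theta_1-\theta_0)X\big),
$$

$$
\theta_{\rm Full}=p_0\theta_0+p_1\theta_1,\qquad \theta_{\rm Pooled}=p_1\theta_0+p_0\theta_1 .
$$

The symbol $\operatorname{var}$ always denotes the exact variance over the randomization. A scaled estimation error has *asymptotic variance* $v$ if it is tight and every subsequential limit law has variance $v$.

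### 2.2 CUPED Estimators

Slopes are computed from centered data $x_i=X_i-c_X$ and $y_i=Y_i-c_Y$. The center $(c_X,c_Y)$ is the mean of $(X,Y)$ over groups 0 and 1 together (*local*), over all three groups (*global*), or over the unit's own group (*within-group*). For deterministic weights $w_0,w_1\ge0$ with sum one, put

$$
\langle f\rangle_w=w_0\langle f\rangle_0+w_1\langle f\rangle_1,\qquad
\hat b(w)=\frac{\langle xy\rangle_w}{\langle x^2\rangle_w},
$$

with the convention $0/0=0$ throughout. Each treatment effect estimator and its usual variance estimator have the form

$$
T=\big[\bar Y_1-\hat b_1(\bar X_1-a)\big]-\big[\bar Y_0-\hat b_0(\bar X_0-a)\big],\qquad
\widehat{\operatorname{var}}(T)=\sum_{k=0}^1\frac{s_k^2(Y-\hat b_kX)}{n_k}. \tag{1}
$$

Here $s_k^2$ is the ordinary sample variance in group $k$.

**Full-sample estimator.** For $\hat\delta_1$, take $a=\bar X_{01}$ and compute both slopes with $w=(n_0,n_1)/n$.

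**Pooled-sample estimator.** For $\hat\delta_2$, take $a=\bar X_{01}$ and compute both slopes with $w=(n_1-1,n_0-1)/(n-2)$.

**Split-sample estimators.** Let $\hat b_k=\hat\theta_k$ be the slope with $w_k=1$. The choice $a=\bar X$ gives $\hat\tau_1$. The choice $a=\bar X_{01}$ gives the statistic called $\hat\tau_2$ in a multi-arm experiment and $\hat\delta_3$ in a two-stage design.

We call $T$ *matched* if $c_X=a$. The formulas in [12, Section 2.3] use the local center, so $\hat\delta_1,\hat\delta_2,\hat\delta_3$ as defined there are matched.

## 3 A Common Variance Formula

Three nonnegative quantities describe all four estimators:

$$
U=\frac{S_{1,x}^2}{p_1}+\frac{S_{0,x}^2}{p_0},\qquad
H=(\theta_1-\theta_0)^2S_x^2,\qquad
G=\frac{(\theta_{\rm Full}-\theta_{\rm Pooled})^2S_x^2}{p_0p_1}.
$$

**Theorem 3.1.** *Assume Conditions 1–3. For each of the three centers, $n\widehat{\operatorname{var}}(T)$ converges in probability to the middle column below, and $\sqrt n(T-\delta)$ has asymptotic variance $V(T)$. If $T$ is matched, then also $n\operatorname{var}(T)\to V(T)$.*

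| $T$ | Limit of $n\widehat{\operatorname{var}}(T)$ | $V(T)$ |
|---|---|---|
| $\hat\tau_1$ | $U$ | $U-pS_{\delta,x}^2$ |
| $\hat\tau_2=\hat\delta_3$ | $U$ | $U+H-pS_\delta^2$ |
| $\hat\delta_2$ | $U+H$ | $U+H-pS_\delta^2$ |
| $\hat\delta_1$ | $U+H+G$ | $U+H+G-pS_\delta^2$ |

The second row explains why the usual standard error can fail. Adjusting toward $\bar X_{01}$ collapses the two slopes into a single common slope. The variance estimator still uses two slopes, and so it omits $H$.

## 4 Adjusted Group Means

Suppose $N=n$, so that the local and global centers coincide, and use this center. Two ways to report the mean of group $k$ are

$$
\tilde Y_k^*=\bar Y_k-\hat\theta_k(\bar X_k-\bar X),\qquad
\tilde Y_k^{**}=\tilde Y_k^*+\hat\theta_0(\bar X_0-\bar X).
$$

The second leaves the control mean at $\bar Y_0$.

**Theorem 4.1.** *Assume Conditions 1–3, and put $K=(p_1/p_0)\theta_0^2S_x^2$ and $\nu_k=\lim\mu_k$. For $k=0,1$,*

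$$
n\big(\operatorname{var}(\tilde Y_k^{**})-\operatorname{var}(\tilde Y_k^*)\big)\to K .
$$

*If $\nu_0\ne0$, the asymptotic variance of $\sqrt n(\tilde Y_1^{**}/\tilde Y_0^{**}-\mu_1/\mu_0)$ exceeds that of $\sqrt n(\tilde Y_1^*/\tilde Y_0^*-\mu_1/\mu_0)$ by $K(\nu_1-\nu_0)^2/\nu_0^4$.*

The statement about ratios has to be read asymptotically, as in the delta-method calculation of [12]. Their exact variances need not exist, because a binary outcome can give $\bar Y_0=0$ with positive probability for every $n$.

## 5 The Choice of Center

The estimator $\hat\tau_1$ is matched under the global center, and $\hat\tau_2$ under the local center. In each of the other four cases, Conditions 1–3 do not control the exact variance.

**Proposition 5.1.** *There are uniformly bounded populations satisfying Conditions 1–3, with $p=1/3$, such that $\operatorname{var}(\hat\tau_1)\ge3^N/2$ under the local and within-group centers, and $\operatorname{var}(\hat\tau_2)\ge3^N/2$ under the global and within-group centers.*

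Section 6 of [12] does not restate the center for three arms. Applying its Section 2.3 formulas to the two compared groups gives the local center, and we prove its multi-arm theorems as stated under that reading. Under either other reading, Proposition 5.1 refutes the claim about the exact variance of $\hat\tau_2$, and we prove the formula for its asymptotic variance.

## 6 Multi-Arm Experiments

Assume Conditions 1–3 with $p>0$, and let $q_k=\lim n_k/N$. Our symbols $N,Y,X,\theta_k,\delta$ correspond to $m,W,Z,\lambda_k,\tau$ in [12, Section 6].

**Theorem 6.1.** *With the local center,*

$$
N\operatorname{var}(\hat\tau_2)\to
\frac{S_{1,x}^2}{q_1}+\frac{S_{0,x}^2}{q_0}-S_{\delta,x}^2+\frac{q_2}{1-q_2}(\theta_1-\theta_0)^2S_x^2 . \tag{2}
$$

*For every center, the right side of (2) is the asymptotic variance of $\sqrt N(\hat\tau_2-\delta)$, and its first three terms give that of $\sqrt N(\hat\tau_1-\delta)$. The difference is the last term, which is nonnegative. With the global center, the first three terms also give the limit of $N\operatorname{var}(\hat\tau_1)$.*

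Ignoring the covariates of a third arm of positive limiting size therefore costs precision exactly when the two slopes differ.

**Theorem 6.2.** *For every center, $N\widehat{\operatorname{var}}(\hat\tau_1)=N\widehat{\operatorname{var}}(\hat\tau_2)$ converges in probability to $S_{1,x}^2/q_1+S_{0,x}^2/q_0$. Subtracting the asymptotic variances in Theorem 6.1 leaves $S_{\delta,x}^2$ for $\hat\tau_1$, and leaves*

$$
S_{\delta,x}^2-\frac{q_2}{1-q_2}(\theta_1-\theta_0)^2S_x^2
$$

*for $\hat\tau_2$. The latter can be negative.*

Adding a consistent estimate of the last term of (2) to $N\widehat{\operatorname{var}}(\hat\tau_2)$, as proposed in [12], restores the nonnegative excess $S_{\delta,x}^2$.

## 7 Two-Stage Sampling

Group 2 is now unobserved, and the center is local. Assume Conditions 1–3 with any $p\in[0,1]$, and put $B=S_1^2/p_1+S_0^2/p_0$.

**Theorem 7.1.** *The exact variances satisfy*

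$$
n\operatorname{var}(\hat\delta_1)\to B-pS_\delta^2+\frac{\theta_{\rm Full}^2-2\theta_{\rm Full}\theta_{\rm Pooled}}{p_0p_1}S_x^2,
$$

$$
n\operatorname{var}(\hat\delta_j)\to B-pS_\delta^2-\frac{\theta_{\rm Pooled}^2}{p_0p_1}S_x^2\qquad(j=2,3).
$$

*The first limit exceeds the second by $G\ge0$.*

The pooled-sample and split-sample estimators are equally precise in the limit, but their variance estimators behave differently.

**Theorem 7.2.** *For $j=1,2$, the quantity $n\widehat{\operatorname{var}}(\hat\delta_j)$ converges in probability to the corresponding limit in Theorem 7.1 plus $pS_\delta^2$. For $j=3$, it converges in probability to*

$$
B-\Big(\frac{\theta_1^2}{p_1}+\frac{\theta_0^2}{p_0}\Big)S_x^2 .
$$

*This limit minus $\lim n\operatorname{var}(\hat\delta_3)$ equals $pS_\delta^2-(\theta_1-\theta_0)^2S_x^2$, which can be negative.*

## 8 Conclusions

The variance theorems of [12] reduce to Neyman's formula once the estimated slope has been removed in mean square.

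- **Designs.** Multi-arm and two-stage experiments share one calculation, with $p=1-q_2$.
- **Estimated slopes.** For matched estimators, bounded fourth moments give limits of exact variances.
- **Centering.** The center does not affect the limiting distribution, but it can decide whether the exact variance converges.

## References

[1] Z. Branson and T. Dasgupta. 2020. Sampling-based randomised designs for causal inference under the potential outcomes framework. *International Statistical Review* 88. arXiv:1808.01691.

[2] A. Deng, Y. Xu, R. Kohavi, and T. Walker. 2013. Improving the sensitivity of online controlled experiments by utilizing pre-experiment data. *Proceedings of WSDM*, 123–132.

[3] D. A. Freedman. 2008. On regression adjustments in experiments with several treatments. *Annals of Applied Statistics* 2, 176–196.

[4] W. Hoeffding. 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 13–30.

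[5] X. Li and P. Ding. 2017. General forms of finite population central limit theorems with applications to causal inference. *Journal of the American Statistical Association* 112. arXiv:1610.04821.

[6] X. Li and P. Ding. 2020. Rerandomization and regression adjustment. *Journal of the Royal Statistical Society, Series B* 82. arXiv:1906.11291.

[7] W. Lin. 2013. Agnostic notes on regression adjustments to experimental data: Reexamining Freedman's critique. *Annals of Applied Statistics* 7, 295–318.

[8] J. Neyman. 1923. On the application of probability theory to agricultural experiments. Translated in *Statistical Science* 5 (1990), 465–472.

[9] J. W. Pratt. 1960. On interchanging limits and integrals. *Annals of Mathematical Statistics* 31, 74–77.

[10] Z. Yang, T. Qu, and X. Li. 2021. Rejective sampling, rerandomization and regression adjustment in survey experiments. arXiv:2109.09930.

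[11] Y. Zhang, B. Wan, and Y. Qin. 2025. Bridging control variates and regression adjustment in A/B testing: From design-based to model-based frameworks. arXiv:2509.13944.

[12] Y. Zhang, B. Wan, Y. Qin, J. Ma, and Y. Guo. 2026. Ensuring trustworthy online A/B testing: Addressing five key questions on CUPED. arXiv:2606.18750.

## A Appendix

Subtracting $\bar X$ from every $X_i$ changes no estimator and preserves Conditions 1–3, so we assume $\bar X=0$. We write $\|\cdot\|_r$ for the $L^r$ norm over the randomization. The first lemma is classical.

**Lemma A.1 (Moments of group means).** *For fixed population variables $f,g$ and nonempty groups $k,l$, we have $\mathbb E\langle f\rangle_k=\langle f\rangle$ and*

$$
\operatorname{cov}\big(\langle f\rangle_k,\langle g\rangle_l\big)=\Big(\frac{\mathbb I(k=l)}{n_k}-\frac1N\Big)S_N(f,g), \tag{3}
$$

$$
\mathbb E\big(\langle f\rangle_k-\langle f\rangle\big)^4\le 3n_k^{-2}\big\langle(f-\langle f\rangle)^4\big\rangle . \tag{4}
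$$

**Proof.** Take the groups to be consecutive blocks of a uniform random permutation $\pi$. Each $\pi(i)$ is uniform, which gives the mean. Now center $f$ and $g$, so that $\mathbb E f_{\pi(i)}g_{\pi(i)}=(1-1/N)S_N(f,g)$. Since $\sum_jg_{\pi(j)}=0$, symmetry gives $\mathbb E f_{\pi(i)}g_{\pi(j)}=-S_N(f,g)/N$ for $j\ne i$. Averaging over the blocks proves (3).

Hoeffding [4, Theorem 4] proved that, for continuous convex $\varphi$, the expectation of $\varphi(\text{sample sum})$ under sampling without replacement is at most its value under sampling with replacement. For $\varphi(z)=z^4$, the latter is $n_k\langle f^4\rangle+3n_k(n_k-1)\langle f^2\rangle^2\le3n_k^2\langle f^4\rangle$. This proves (4). ∎

Under Conditions 1–3, Lemma A.1 has two consequences for $k=0,1$ and every center.

**(a)** By (4), $\|\bar X_k\|_4$ and $\|c_X\|_4$ are $O(n^{-1/2})$, and $\bar Y_k$ and $c_Y$ converge to constants in $L^4$. In the global $c_Y$, the sampling error from group 2 has norm $O(\sqrt{n_2}/N)$, so the size of that group does not matter.

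**(b)** By (3), $\langle X^2\rangle_k$, $\langle XY\rangle_k$ and $\langle Y^2\rangle_k$ have variance $O(1/n)$, and their means converge. Together with (a), this shows that $\langle x^2\rangle_k$, $\langle xy\rangle_k$ and $\langle y^2\rangle_k$ converge to constants in $L^2$. The first two limits are $S_x^2$ and $\theta_kS_x^2$.

**Lemma A.2 (Removing the estimated slope).** *Assume Conditions 1–3 and let the weights $w$ converge. Then $\hat b=\hat b(w)$ converges in probability to $b=\lim(w_0\theta_0+w_1\theta_1)$. If $\lim w_k>0$, then*

$$
n\,\mathbb E\big[(\hat b-b)^2\langle x\rangle_k^2\big]\to0 .
$$

**Proof.** The first claim follows from (b). For the second, put $t=\langle|x|\rangle_k$ and factor

$$
(\hat b-b)^2\langle x\rangle_k^2=\rho^2Q,\qquad \rho=\frac{|\langle x\rangle_k|}{t}\in[0,1],\qquad Q=(\hat b-b)^2t^2 .
$$

Since $\mathbb E[\rho^2Q]\le\|\rho\|_4^2\|Q\|_2$, it suffices to show that $\|\rho\|_4=O(n^{-1/2})$ and $\|Q\|_2\to0$.

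By Hölder's inequality, $\alpha=\langle|X|\rangle\ge\langle X^2\rangle^{3/2}\langle X^4\rangle^{-1/2}$, so $\alpha$ is bounded away from zero for large $n$. Because $\rho\le1$,

$$
\alpha\rho\le t\rho+|t-\alpha|\le|\bar X_k|+2|c_X|+\big|\langle|X|\rangle_k-\alpha\big| .
$$

Each term on the right has $L^4$ norm $O(n^{-1/2})$, by (a) and by (4) with $f=|X|$. This proves the bound on $\rho$.

Next, $w_kt^2\le\langle x^2\rangle_w$, and $(\hat b-b)\langle x^2\rangle_w=\langle x(y-bx)\rangle_w$. The Cauchy–Schwarz inequality therefore gives

$$
Q\le w_k^{-1}(\hat b-b)^2\langle x^2\rangle_w\le w_k^{-1}\big\langle(y-bx)^2\big\rangle_w=:M .
$$

The middle term tends to zero in probability, and $M$ converges in $L^2$ to a constant $\kappa\ge0$ by (b). Since $Q\le\min(Q,\kappa)+|M-\kappa|$, bounded convergence gives $\|Q\|_2\to0$. This last step is the familiar dominated convergence argument with a varying bound; compare [9]. ∎

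### A.1 Proof of Theorem 3.1

**One quadratic.** For constants $b_0,b_1$, define

$$
F(b_0,b_1)=\sum_{k=0}^1\frac{S^2(Y(k)-b_kX)}{p_k}=U+S_x^2\sum_{k=0}^1\frac{(\theta_k-b_k)^2}{p_k}. \tag{5}
$$

The equality holds because $Y(k)-\theta_kX$ has limiting covariance zero with $X$. Apply the identity

$$
\frac{d_0^2}{p_0}+\frac{d_1^2}{p_1}=(d_1-d_0)^2+\frac{(p_1d_0+p_0d_1)^2}{p_0p_1}
$$

with $d_k=\theta_k-b$. This gives the second of the two values we need:

$$
F(\theta_0,\theta_1)=U,\qquad F(b,b)=U+H+\frac{(b-\theta_{\rm Pooled})^2}{p_0p_1}S_x^2 . \tag{6}
$$

For the linear statistic $D(b_0,b_1)=\langle Y(1)-b_1X\rangle_1-\langle Y(0)-b_0X\rangle_0$, which has mean $\delta$, equation (3) gives Neyman's formula:

$$
n\operatorname{var}D(b_0,b_1)\to F(b_0,b_1)-pS^2\big(Y(1)-Y(0)-(b_1-b_0)X\big). \tag{7}
$$

**Estimated variances.** Let $b_k$ be the probability limit of $\hat b_k$ in (1). By Lemma A.2 it is $\theta_{\rm Full}$ for $\hat\delta_1$, $\theta_{\rm Pooled}$ for $\hat\delta_2$, and $\theta_k$ for the split-sample estimators. The sample variance $s_k^2(Y-\hat b_kX)$ is a quadratic in $\hat b_k$ whose coefficients converge, by (a) and (b), to the corresponding population covariances. Hence $n\widehat{\operatorname{var}}(T)\to F(b_0,b_1)$ in probability, and (6) gives the middle column.

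**True variances.** Replace $\hat b_k$ by $b_k$ in $T$. The resulting errors $(\hat b_k-b_k)(\bar X_k-a)$ are $o_p(n^{-1/2})$ for every center, by (a). If $T$ is matched, then $\bar X_k-a=\langle x\rangle_k$. Each $\hat b_k$ gives group $k$ a positive limiting weight, so Lemma A.2 then makes the errors $o(n^{-1/2})$ in $L^2$.

For $\hat\tau_1$, the replacement yields $D(\theta_0,\theta_1)$. For $a=\bar X_{01}$, we have

$$
\bar X_1-a=\frac{n_0}{n}(\bar X_1-\bar X_0),\qquad \bar X_0-a=-\frac{n_1}{n}(\bar X_1-\bar X_0).
$$

The replacement therefore yields $D(b,b)$ with $b=p_0b_1+p_1b_0$, up to a deterministic $o(1)$ multiple of $\bar X_1-\bar X_0$, which is $o(n^{-1/2})$ in $L^2$. Here $b=\theta_{\rm Full}$ for $\hat\delta_1$, and $b=\theta_{\rm Pooled}$ for $\hat\delta_2$ and $\hat\delta_3$. In every case, (6) and (7) give $n\operatorname{var}(D)\to V(T)$.

If $T$ is matched, then $\sqrt n\|T-D\|_2\to0$, so $n\operatorname{var}(T)$ has the same limit. For any center, $\sqrt n(T-\delta)$ is tight and has the same limit laws as $\sqrt n(D-\delta)$. The latter is bounded in $L^4$ by (4), so each of those laws has variance $V(T)$. ∎

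### A.2 Proof of Theorem 4.1

Put $e_k=Y(k)-\theta_kX$. By Lemma A.2, up to errors that are $o(n^{-1/2})$ in $L^2$,

$$
\tilde Y_k^*=\langle e_k\rangle_k,\qquad \tilde Y_k^{**}=\langle e_k\rangle_k+\theta_0\bar X_0 .
$$

By (3), $n\operatorname{cov}(\langle e_k\rangle_k,\bar X_0)\to0$ and $n\operatorname{var}(\theta_0\bar X_0)\to K$. For fixed $g_0,g_1$, passing from $*$ to $**$ thus raises $\lim n\operatorname{var}(g_0\tilde Y_0+g_1\tilde Y_1)$ by $(g_0+g_1)^2K$. By (4), these limits are also asymptotic variances. Taking $(g_0,g_1)=(1,0)$ or $(0,1)$ proves the first claim. The delta method, with $(g_0,g_1)=(-\nu_1/\nu_0^2,\,1/\nu_0)$, proves the second. ∎

### A.3 Proof of Proposition 5.1

Let $N=12r$, $n_0=n_1=2r$ and $\varepsilon=3^{-N}$. For each type $(u,s)\in\{-1,0,1\}\times\{-1,1\}$, take $2r$ units with

$$
X=u+\varepsilon s,\qquad Y(1)=s,\qquad Y(0)=Y(2)=0 .
$$

Conditions 1–3 hold, with $S_x^2=2/3$.

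Consider an assignment in which group $k\in\{0,1\}$ has $r$ units of each of the types $(u_k,1)$ and $(u_k,-1)$. All group outcome means vanish, so $c_Y=0$ and $\hat\theta_0=0$. If the covariate center used in group 1 equals $u_1$, then $\hat\theta_1=1/\varepsilon$ and $T=(a-u_1)/\varepsilon$. This occurs in both cases of the proposition:

- Under the local or within-group center, $(u_1,u_0)=\pm(1,1)$ gives $\hat\tau_1=\mp1/\varepsilon$.
- Under the global or within-group center, $(u_1,u_0)=(0,\pm1)$ gives $\hat\tau_2=\pm1/(2\varepsilon)$.

Every assignment has probability at least $3^{-N}=\varepsilon$. A variable taking each of the values $\pm z$ with probability at least $\varepsilon$ has variance at least $2\varepsilon z^2$. Both variances are therefore at least $1/(2\varepsilon)=3^N/2$. ∎

### A.4 Proof of Theorems 6.1 and 6.2

Divide the first two rows of Theorem 3.1 by $p=1-q_2$, using $q_k=pp_k$ for $k=0,1$. The orthogonality used in (5) also gives $S_\delta^2=S_{\delta,x}^2+H$. Hence

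$$
\frac Up=\frac{S_{1,x}^2}{q_1}+\frac{S_{0,x}^2}{q_0},\qquad
\frac{V(\hat\tau_1)}p=\frac Up-S_{\delta,x}^2,\qquad
\frac{V(\hat\tau_2)-V(\hat\tau_1)}p=\frac{q_2}{1-q_2}H .
$$

These are the stated formulas. For a negative difference in Theorem 6.2, take $q_2>0$, $Y(1)=X$ and $Y(0)=0$. Then $S_{\delta,x}^2=0$ and $H=S_x^2>0$. ∎

### A.5 Proof of Theorems 7.1 and 7.2

All three estimators are matched. Evaluating $B=F(0,0)$ by (5) and by (6) gives

$$
U=B-\Big(\frac{\theta_1^2}{p_1}+\frac{\theta_0^2}{p_0}\Big)S_x^2,\qquad
U+H=B-\frac{\theta_{\rm Pooled}^2}{p_0p_1}S_x^2 .
$$

Substituting into the last three rows of Theorem 3.1 gives the stated limits and differences. With $Y(1)=X$ and $Y(0)=0$, the difference for $\hat\delta_3$ is $-(1-p)S_x^2$, which is negative whenever $p<1$. ∎
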